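# Sharp limits for separating a trend from *m*-dependent residuals

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Plug-in bandwidths for correlated residuals require an estimate of the sum $S$ of the residual covariances. We determine how well $S$ can be estimated from $n$ equally spaced observations when the regression function is an arbitrary polynomial with $d$ coefficients and $\limsup d/n<1$. The residuals are stationary, Gaussian and $m$-dependent, with $m$ known and spectrum between $\frac12$ and $1$. Both $m$ and $d$ may grow with $n$. If
$$V=\frac1d\Big\{\Big(\frac{n+d}{n-d}\Big)^{2m+1}-1\Big\}$$
tends to zero, the minimax mean squared error over all estimators is asymptotic to $V$. Otherwise no estimator is uniformly consistent. For $d\to\infty$ and $d/n\to0$, the critical range of dependence is thus $n\log d/(4d)$. For the least favourable $d$-dimensional space of trends it is $n\log d/(4\pi d)$. The formula for $V$ also gives the asymptotic minimax risk for bounded analytic regression functions.

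*Some key words:* Correlated residuals; Long-run variance; Lower bound; Minimax risk; Orthogonal polynomials; Trend removal.

## 1. INTRODUCTION

Consider observations
$$Y_j=g(t_j)+\varepsilon_j,\qquad t_j=(j-\tfrac12)/n\qquad(j=1,\ldots,n),\tag{1·1}$$
where the residuals are stationary with mean zero, covariances $\gamma_\nu$ and spectrum $f(\lambda)=\sum_\nu\gamma_\nu e^{i\nu\lambda}$. The asymptotically optimal bandwidth of a second order kernel estimator of $g$ is proportional to $S^{1/5}$, where $S=f(0)$ is the long-run variance.

Herrmann, Gasser & Kneip (1992) built their bandwidth selector on an estimator of $S$ which is unbiased for $m$-dependent residuals and linear $g$. Their Proposition 1 bounds its variance by $O(m^2/n)$ and gives consistency for $m=o(n^{1/2})$. They also identify the obstacle: $S$ is a spectral value at the very frequency where $g$ has its power. We ask how far the range $m$ and the class of trends can be enlarged together, by any estimator.

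Three approaches to this obstacle have been studied. The first uses differences of the data; see Müller & Stadtmüller (1988), Hall & Van Keilegom (2003) and Tecuapetla-Gómez & Munk (2017). Chan (2022) gives a general theory and finds optimal estimators within this class, under conditions which make the trend asymptotically negligible. The second fits a parametric spectrum after discarding low frequencies (Chiu, 1989; Hart, 1991). The third corrects statistics of least squares residuals for their bias, as in Hannan (1958) for a fixed set of regressors and Vogelsang & Yang (2016) for an unknown constant. We know of no earlier determination of the minimax risk when the band of frequencies lost with the trend is as wide as, or wider than, the scale on which $f$ varies.

Removing a polynomial with $d$ coefficients destroys roughly the band $|\lambda|<2d/n$, whereas $f$ varies on the scale $1/m$. One might therefore expect estimation to fail as soon as $md/n\to\infty$. We show that it remains possible for a further factor of order $\log d$, and we find the asymptotic risk, with its constant, throughout the range of consistency. Logarithmic gains are familiar in the extrapolation of analytic functions (Demanet & Townsend, 2019). What is new here is the risk formula and the sharp thresholds. The lower bounds concern $S$; none is claimed for the bandwidth which minimizes the exact mean integrated squared error.

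The estimator is defined in § 2 and the main results are stated in § 3. Smooth regression functions are treated in § 4. Proofs are in the Appendix.

## 2. DEFINITION OF THE METHOD

Write $\mu=E(Y)$. Let $G$ be a known subspace of $\mathbb R^n$ of dimension at most $d$, let $\Pi$ be the orthogonal projection onto $G$, and put $M=I-\Pi$. The main example is $G=\mathcal P_d$, the polynomials of degree less than $d$ evaluated at the design points.

Let $\mathcal H_m$ be the space of functions $h(\lambda)=\sum_{|\nu|\le m}h_\nu e^{i\nu\lambda}$ with real $h_\nu=h_{-\nu}$, and let $T(h)$ be the $n\times n$ matrix with entries $h_{j-l}$. Residuals which are $m$-dependent have $f\in\mathcal H_m$ and covariance matrix $T(f)$.

Put $B_0=I$ and $B_\nu=T(2\cos\nu\lambda)$ for $\nu\ge1$. The estimator is computed as follows:

(i) form the least squares residuals $\hat\varepsilon=MY$ and the sums $c_\nu=\hat\varepsilon^{\rm T}B_\nu\hat\varepsilon$ $(\nu=0,\ldots,m)$;

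(ii) solve $J\hat\gamma=c$, where $J_{\nu\nu'}={\rm tr}(MB_\nu MB_{\nu'})$;

(iii) set $\hat S=\hat\gamma_0+2(\hat\gamma_1+\ldots+\hat\gamma_m)$.

This is the minimum norm quadratic unbiased estimator of Rao (1971) for the present model. Let $\psi\in\mathcal H_m$ have coefficients $(\psi_0,\ldots,\psi_m)^{\rm T}=J^{-1}(1,2,\ldots,2)^{\rm T}$. Then
$$\hat S=Y^{\rm T}MT(\psi)MY,\qquad {\rm tr}\{MT(\psi)MT(h)\}=h(0)\quad(h\in\mathcal H_m).\tag{2·1}$$

The Frobenius norm $N(h)=\|MT(h)M\|_F$ measures how much of a change $h$ in the spectrum is still visible after the trend is removed. Define
$$K=\sup_{0\ne h\in\mathcal H_m}\frac{\|h\|_\infty^2}{N(h)^2},\qquad N_*=\min\{N(h):h\in\mathcal H_m,\ h(0)=\|h\|_\infty=1\}.$$
The matrix $J$ is invertible exactly when $K<\infty$.

## 3. ASYMPTOTIC RESULTS

We consider model (1·1) with $m=m_n\ge0$ and $d=d_n\ge1$, under the following assumptions.

*Assumption* 1. The residuals are stationary and Gaussian, with $f\in\mathcal H_m$ and $\frac12\le f\le1$.

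*Assumption* 2. The dimension satisfies $\limsup d/n<1$.

The upper bound on $f$ fixes the scale. The lower bound shows that our negative results do not rely on degenerate spectra. In particular, every such process satisfies the conditions which Herrmann et al. (1992) place on the residuals. Define the minimax risk
$$R(G,m)=\inf_{\tilde S}\ \sup_{\mu\in G,\,f}E(\tilde S-S)^2,$$
where $\tilde S$ ranges over all estimators and $f$ over the spectra of Assumption 1. The first proposition bounds this risk for every $n$ and $G$.

PROPOSITION 1. *Suppose that Assumption 1 holds.*

(a) *If $K<\infty$, then for every $\mu\in\mathbb R^n$, with $\beta=\|M\mu\|^2$,*
$$E(\hat S-S)^2\le2K+K^2(4\beta+\beta^2).\tag{3·1}$$
*For $\mu\in G$ the estimator is unbiased.*

(b) *For $0<\delta\le\frac14$,*
$$R(G,m)\ge\Big\{\frac{N_*^2}{2(1-2\delta)^2}+\frac{\pi^2}{\delta^2}\Big\}^{-1}.$$

The main work is to evaluate $K$ and $N_*$ for polynomials. Put
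$$V=V(n,m,d)=\frac1d\Big\{\Big(\frac{n+d}{n-d}\Big)^{2m+1}-1\Big\}.\tag{3·2}$$

PROPOSITION 2. *Suppose that Assumption 2 holds and $G=\mathcal P_d$.*

(a) *If $V\to0$, then $2K\le\{1+o(1)\}V$ and $N_*^2\le\{2+o(1)\}/V$.*

(b) *If $\liminf V>0$, then $N_*=O(1)$.*

THEOREM 1. *Suppose that Assumptions 1 and 2 hold.*

(a) *If $V\to0$, then $R(\mathcal P_d,m)\sim V$, and the unbiased estimator $\hat S$ is asymptotically minimax.*

(b) *If $\liminf V>0$, then $\liminf R(\mathcal P_d,m)>0$.*

Since $S$ is bounded, a uniformly consistent estimator exists if and only if $V\to0$.

For $m=0$, formula (3·2) reduces to $2/(n-d)$, the variance of the usual residual mean square. For linear $g$ and $m=o(n)$ the risk is asymptotic to $(4m+2)/n$, compared with the bound $O(m^2/n)$ of Herrmann et al. (1992). In general $V\sim(4m+2)/n$ exactly when $(m+1)d/n\to0$. Beyond this range the cost of the trend grows exponentially in $md/n$. In particular, suppose that
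$$d\to\infty,\qquad d/n\to0,\qquad m\sim\tau\,\frac{n\log d}{d}\quad(0<\tau<\infty).\tag{3·3}$$
Then the risk is $d^{4\tau-1+o(1)}$ for $\tau<\frac14$, and it is bounded away from zero for $\tau>\frac14$.

The logarithmic gain is not special to polynomials. The next theorem shows that it holds for every linear model of the trend, and gives the best constant valid for all of them. Let $R^*(d,m)$ be the supremum of $R(G,m)$ over all subspaces of dimension at most $d$.

THEOREM 2. *Suppose that Assumption 1 and (3·3) hold.*

(a) *If $\tau<1/(4\pi)$, then $R^*(d,m)=d^{4\pi\tau-1+o(1)}$, and $\hat S$ attains this bound uniformly in $G$.*

(b) *If $\tau>1/(4\pi)$, then $\liminf R^*(d,m)>0$.*

The spaces constructed for the lower bound consist of trigonometric polynomials of degree less than $d$. Each regressor pairs a frequency at which $f$ is raised with one at which it is lowered. In this way $d$ regressors conceal a change of the spectrum at nearly $2d$ Fourier frequencies.

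*Remark* 1. Normality affects only the constant in the upper bounds. Let the residuals be strictly stationary with $f\in\mathcal H_m$, $f\le1$ and $\kappa=\sum_{j,k,l}|{\rm cum}(\varepsilon_0,\varepsilon_j,\varepsilon_k,\varepsilon_l)|<\infty$. If $\mu\in G$ and $K<\infty$, then $\hat S$ is unbiased with variance at most $(2+\kappa)K$.

*Remark* 2. Extrapolation also magnifies errors in the assumption of $m$-dependence. For general summable covariances and $\mu\in G$, the absolute bias of $\hat S$ is at most
$$\Big(nK\sum_{|\nu|>m}\gamma_\nu^2\Big)^{1/2}+\Big|\sum_{|\nu|>m}\gamma_\nu\Big|.$$

## 4. EXAMPLES AND APPLICATIONS

Table 1 evaluates (3·2) for $n=625$, the largest sample size in the simulations of Herrmann et al. (1992). The entries are values of the asymptotic formula, not simulated risks. They suggest that a flexible trend is cheap when the correlation is short and becomes expensive quickly as $m$ increases.

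Table 1. *Values of $V(625,m,d)$*

| $m$ | $(4m+2)/n$ | $d=2$ | $d=25$ | $d=50$ |
|---|---|---|---|---|
| 2 | 0·016 | 0·016 | 0·020 | 0·025 |
| 5 | 0·035 | 0·036 | 0·056 | 0·097 |
| 10 | 0·067 | 0·072 | 0·175 | 0·560 |

Inequality (3·1) also applies when $g$ is not a polynomial. Suppose that Assumption 1 holds and that $g$ has Hölder smoothness $p>2$, as in Herrmann et al. (1992). Jackson's theorem gives $\beta=O(nd^{-2p})$ for $G=\mathcal P_d$. For $1\le m=o(n)$, take $d=\lceil n/(2m+2)\rceil$. Then $K=O(m/n)$ by Proposition 2, and
$$E(\hat S-S)^2=O(mn^{-1}+m^{4p+2}n^{-4p}).$$
Hence $\hat S$ is consistent for $m=o(n^{2p/(2p+1)})$.

Both main regression functions in their simulations are analytic, and for analytic classes the answer is again exact. Fix $a>1$ and $L>0$. Let $\mathcal A$ consist of the functions which are real on $[0,1]$, and analytic and bounded by $L$ inside the ellipse with foci $0$ and $1$ whose semi-axes have sum $a/2$. Define $R(\mathcal A,m)$ as before, with the supremum taken over $g\in\mathcal A$.

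THEOREM 3. *Suppose that Assumption 1 holds. Put $d=\lceil\log n/(2\log a)\rceil$ and $V=V(n,m,d)$. If $V\to0$, then $R(\mathcal A,m)\sim V$, and $\hat S$ with $G=\mathcal P_d$ is asymptotically minimax. If $\liminf V>0$, then $\liminf R(\mathcal A,m)>0$.*

The critical range of dependence for this class is therefore
$$m\sim\tfrac12(\log a)\,\frac{n\log\log n}{\log n}.$$

## APPENDIX

### *Proofs*

Throughout, $\int$ without limits means $(2\pi)^{-1}\int_{-\pi}^{\pi}d\lambda$. We write $s=|\sin(\lambda/2)|$ and $e_\lambda=(e^{ij\lambda})_{j=1}^n$. The letter $C$ denotes an absolute constant and $\mathcal T_k$ is the Chebyshev polynomial of degree $k$. The eigenvalues of $T(h)$ lie between $\min h$ and $\max h$.

*Proof of Proposition* 1 *and Remarks* 1 *and* 2. (a) Put $A=MT(\psi)M$ and $\Sigma=T(f)\le I$. By (2·1),
$$N(\psi)^2=\psi(0)\le\|\psi\|_\infty\le K^{1/2}N(\psi).$$
Hence $\|A\|_F^2\le K$, and the operator norm of $A$ is at most $\|\psi\|_\infty\le K$. Also ${\rm tr}(A\Sigma)=S$. The bias is therefore $\mu^{\rm T}A\mu$, which has modulus at most $K\beta$. The variance is
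$$2\,{\rm tr}\{(A\Sigma)^2\}+4\mu^{\rm T}A\Sigma A\mu\le2K+4K^2\beta.$$
This proves (3·1).

Without normality, and with $\mu\in G$, the variance has the further term $\sum A_{jk}A_{lr}\,{\rm cum}(\varepsilon_j,\varepsilon_k,\varepsilon_l,\varepsilon_r)$. This is at most $\kappa\|A\|_F^2$, because $2|A_{jk}A_{lr}|\le A_{jk}^2+A_{lr}^2$, which proves Remark 1. For Remark 2, let $\tilde f$ be the part of $f$ with lags beyond $m$. The bias is ${\rm tr}\{AT(\tilde f)\}-\tilde f(0)$, and the Cauchy–Schwarz inequality applies to the trace.

(b) Let $h$ attain $N_*$. For $|u|\le\delta$, the spectrum $f_u=1-\delta+uh$ satisfies Assumption 1 and has $S=1-\delta+u$. Give $u$ the prior density $\delta^{-1}\cos^2\{\pi u/(2\delta)\}$, whose Fisher information is $\pi^2/\delta^2$. Independently, let $\mu$ be centred normal with covariance $\sigma^2\Pi$, where $\sigma\ge1$. Given $u$, the vector $Y$ is centred normal with covariance
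$$\Sigma_u=T(f_u)+\sigma^2\Pi\ge(1-2\delta)(M+\sigma^2\Pi).$$

With $T=T(h)$, the Fisher information for $u$ is $\frac12{\rm tr}(\Sigma_u^{-1}T\Sigma_u^{-1}T)$. The expression ${\rm tr}(PTP'T)$ is increasing in each of the nonnegative definite matrices $P$ and $P'$. Moreover $\|T\Pi\|_F^2\le d$. The information is therefore at most
$$\frac{{\rm tr}[\{(M+\sigma^{-2}\Pi)T\}^2]}{2(1-2\delta)^2}\le\frac{N_*^2+2d\sigma^{-2}}{2(1-2\delta)^2}.$$

By the van Trees inequality (Gill & Levit, 1995), the Bayes risk is at least the reciprocal of the sum of the mean Fisher information and the information of the prior. Thus every estimator has Bayes risk at least
$$\Big\{\frac{N_*^2+2d\sigma^{-2}}{2(1-2\delta)^2}+\frac{\pi^2}{\delta^2}\Big\}^{-1}.\tag{A·1}$$
Now let $\sigma\to\infty$. □

The proof of Proposition 2 compares $N(h)^2$ with a weighted integral of $h^2$. For $0<\theta<1$ define
$$w_\theta(\lambda)=\Big(1-\frac{\theta^2}{s^2}\Big)_+^{1/2},\qquad \Lambda(\theta)=\frac1{1-\theta}\sum_{j=0}^{2m}\Big(\frac{1+\theta}{1-\theta}\Big)^j.$$
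Summation and differentiation give
$$V=\frac2n\Lambda\Big(\frac dn\Big),\qquad\Lambda(\theta)\ge\frac{e^{(4m+2)\theta}-1}{2\theta},\qquad0\le(\log\Lambda)'(\theta)\le\frac{4m+1}{1-\theta}.\tag{A·2}$$

LEMMA 1. *Every $h\in\mathcal H_m$ satisfies $\|h\|_\infty^2\le\Lambda(\theta)\int h^2w_\theta$. Equality holds for some $h\in\mathcal H_m$ with $h(0)=\|h\|_\infty=1$.*

*Proof.* We use the classical Geronimus polynomials (Simon, 2005, Example 1.6.12, with constant Verblunsky coefficient $-\theta$). The measure $w_\theta(\lambda)\,d\lambda/\{2\pi(1-\theta)\}$ has mass one, and its orthonormal polynomials in $z=e^{i\lambda}$ satisfy
$$\phi_0=1,\qquad\phi_{j+1}(z)=(1-\theta^2)^{-1/2}\{z\phi_j(z)+\theta z^j\phi_j(1/z)\}.$$
Their coefficients are nonnegative. Hence, on the unit circle,
$$|\phi_j(z)|^2\le\phi_j(1)^2=\{(1+\theta)/(1-\theta)\}^j.$$
Expanding $z^mh$ in $\phi_0,\ldots,\phi_{2m}$ and applying the Cauchy–Schwarz inequality gives the bound.

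Among polynomials of degree at most $2m$ with value one at $z=1$, the unique one of least norm is $P=\sum\phi_j(1)\phi_j/\sum\phi_j(1)^2$. The polynomial $z^{2m}P(1/z)$ has the same norm and the same value at one, so it equals $P$. Therefore $h=z^{-m}P$ belongs to $\mathcal H_m$. It has nonnegative coefficients summing to one, and it gives equality. □

For $G=\mathcal P_d$ and $n>d$, put $\rho_n(\lambda)=\|Me_\lambda\|^2$.

LEMMA 2. *For $G=\mathcal P_d$ and $h\in\mathcal H_m$,*
$$\int h^2\rho_{n-2m}\le N(h)^2\le\int h^2\rho_n,$$
*where the left inequality requires $n-2m>d$.*

*Proof.* Let $u$ run through a real orthonormal basis of $G^\perp$. Then
$$N(h)^2=\sum_u\|MT(h)u\|^2,\qquad\rho_n(\lambda)=\sum_u|u^{\rm T}e_\lambda|^2.$$
Extend $u$ by zero to all integers. The vector $T(h)u$ is a restriction of the convolution of $u$ with $(h_\nu)$, and this convolution has squared norm $\int h^2|u^{\rm T}e_\lambda|^2$. The right inequality follows.

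Now choose the basis so that it contains a basis of those vectors in $G^\perp$ which are supported on $\{m+1,\ldots,n-m\}$. For such $u$ the convolution is supported on $\{1,\ldots,n\}$. It is orthogonal to $\mathcal P_d$, because translation preserves the degree of a polynomial. So neither the restriction nor $M$ changes it. These vectors contribute exactly $\int h^2\rho_{n-2m}$. □

The function $\rho_n$ is the one-point function of a circular Jacobi ensemble, whose weak limit for $d$ proportional to $n$ is given by Bourgade, Nikeghbali & Rouault (2009). Weak convergence is insufficient here, since the extremal $h$ can be exponentially larger in the lost band than outside it. We need the following pointwise bounds.

LEMMA 3. *Let $1\le d<n$ and $x=ns$. Then*

(i) $\rho_n(\lambda)/n\le\{x/(d-r)\}^{2r}$ *for every integer $1\le r<d$;*

(ii) $|\rho_n(\lambda)/n-w_{d/n}(\lambda)|\le Cx^{-1/5}$ *for $x\ge1$.*

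*Proof.* Let $q_0,\ldots,q_{n-1}$ be the orthonormal polynomials on $\{1,\ldots,n\}$. Define a random degree $\ell$ by ${\rm pr}(\ell=l)=|q_l^{\rm T}e_\lambda|^2/n$. Then $\rho_n(\lambda)/n={\rm pr}(\ell\ge d)$.

We first recall the classical difference equations for the $q_l$. For $1\le r<n$, let $\Delta_r$ be the $(n-r)\times n$ matrix of $r$th forward differences, and put
$$v_r(j)=\prod_{k=0}^{r-1}(j+k)(n-j-k),\qquad Q_r=\Delta_r^{\rm T}\,{\rm diag}\{v_r(1),\ldots,v_r(n-r)\}\,\Delta_r.$$
The polynomial $v_r$ vanishes at $1-r,\ldots,0$ and at $n-r+1,\ldots,n$. For a polynomial $u$ we therefore have $Q_ru=(-1)^r\nabla^r(v_r\Delta^ru)$ without boundary terms, where $\Delta$ and $\nabla$ are the forward and backward differences. Thus $Q_r$ does not raise degrees. Being symmetric, it has the $q_l$ as eigenvectors. Comparison of leading coefficients shows that the eigenvalue is $(l+r)!/(l-r)!$ for $l\ge r$, and zero otherwise.

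(i) For $l\ge d$ the eigenvalue is at least $(d-r)^{2r}$. The diagonal entries $v_r(j)$ are at most $(n/2)^{2r}$, and the entries of $\Delta_re_\lambda$ have modulus $(2s)^r$. Hence
$$(d-r)^{2r}\,{\rm pr}(\ell\ge d)\le n^{-1}e_\lambda^*Q_re_\lambda\le x^{2r}.$$

(ii) Write $Q=Q_1$, which has eigenvalues $l(l+1)$. Put $y_j=j(n-j)$ and $b_j=4y_j/n^2$. For real $|\xi|\le x$ define
$$u_j(\xi)=\exp(ij\lambda+i\xi b_j),\qquad\omega_j=\lambda+\xi(b_{j+1}-b_j).$$
Since $y_0=y_n=0$, we have for $1\le j\le n$
$$\begin{aligned}\frac{(Qu)_j}{u_j}&=y_{j-1}(1-e^{-i\omega_{j-1}})+y_j(1-e^{i\omega_j})\\&=4y_j\sin^2(\omega_j/2)+(y_{j-1}-y_j)(1-e^{-i\omega_j})+y_{j-1}(e^{-i\omega_j}-e^{-i\omega_{j-1}}).\end{aligned}$$
Here $n|\sin(\omega_j/2)|=x+O(|\xi|)$, $|y_{j-1}-y_j|\le n$ and $|\omega_j-\omega_{j-1}|=8|\xi|/n^2$. The display is therefore $x^2b_j+O\{x(1+|\xi|)\}$, with absolute constants. Consequently
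$$\|u'(\xi)-ix^{-2}Qu(\xi)\|\le Cn^{1/2}(1+|\xi|)/x.$$
Since $\exp(i\xi Q/x^2)$ is unitary and $u(0)=e_\lambda$, integration gives
$$\|u(\xi)-\exp(i\xi Q/x^2)e_\lambda\|\le Cn^{1/2}|\xi|(1+|\xi|)/x.$$

Take the inner product with $e_\lambda/n$. The second vector yields the characteristic function $\chi$ of $Z=\ell(\ell+1)/x^2$. The first yields $n^{-1}\sum_je^{i\xi b_j}$. This Riemann sum differs by $O(|\xi|/n)$ from the characteristic function $\chi_0$ of $Z_0=4U(1-U)$, where $U$ is uniform on $[0,1]$. As $x\le n$,
$$|\chi(\xi)-\chi_0(\xi)|\le C|\xi|(1+|\xi|)/x.$$

For the corresponding distribution functions and any $\xi_0>0$, the smoothing inequality (Petrov, 1975, Ch. V, Theorem 1) gives
$$\sup|F-F_0|\le C\int_{-\xi_0}^{\xi_0}\frac{|\chi(\xi)-\chi_0(\xi)|}{|\xi|}\,d\xi+C\sup_z\{F_0(z+\xi_0^{-1})-F_0(z)\}.$$
Now ${\rm pr}(Z_0\ge z)=(1-z)_+^{1/2}$ for $z\ge0$, so the last supremum is at most $\xi_0^{-1/2}$. Taking $\xi_0=x^{2/5}$ gives $\sup|F-F_0|\le Cx^{-1/5}$. Finally, $\ell\ge d$ is equivalent to $Z\ge d^2/x^2$, and ${\rm pr}(Z_0\ge d^2/x^2)=w_{d/n}(\lambda)$. □

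*Proof of Proposition* 2. By passing to subsequences, we may assume that $d$ is constant or that $d\to\infty$.

Let $d$ be constant. Then $V\to0$ if and only if $m/n\to0$, and in that case $V\sim(4m+2)/n$. The function $n-\rho_n$ is nonnegative and has integral $d$, and $\|h\|_\infty^2\le(2m+1)\int h^2$. If $m/n\to0$, Lemma 2 therefore gives
$$N(h)^2\ge\Big(\frac{n-2m}{2m+1}-d\Big)\|h\|_\infty^2,$$
which is the required bound on $K$. For any $m$, the choice $h_\nu=1/(2m+1)$ gives $N_*^2\le n/(2m+1)$. This proves both assertions about $N_*$.

Now let $d\to\infty$. Put $\theta=d/n$, $\zeta=d^{-1/5}$ and $\theta_\pm=(1\pm3\zeta)\theta$. We claim that, uniformly in $\lambda$,
$$\{1-o(1)\}w_{\theta_+}\le\rho_n/n\le\{1+o(1)\}w_{\theta_-}+d^{-2}1_{\{s\le\theta\}}.\tag{A·3}$$
Where $w_{\theta_+}>0$, we have $w_\theta\ge\max(w_{\theta_+},\zeta^{1/2})$, while the error in Lemma 3(ii) is $O(\zeta)$. This proves the left inequality. Where $x\ge(1-2\zeta)d$, we have $w_{\theta_-}\ge\max(w_\theta,\zeta^{1/2})$, and the right inequality follows in the same way. Where $x<(1-2\zeta)d$, Lemma 3(i) with $r=\lfloor\zeta d\rfloor$ gives $\rho_n/n\le e^{-2\zeta r}\le d^{-2}$ for large $d$.

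Take the extremal $h$ of Lemma 1 for $\theta_-$. Since $\int1_{\{s\le\theta\}}\le\theta$, Lemma 2 and (A·3) give
$$N_*^2\le\{1+o(1)\}\,n/\Lambda(\theta_-)+1/d.\tag{A·4}$$

Consider the condition
$$(2m+1)d/n\le\log d.\tag{A·5}$$
By (A·2), it holds eventually if $V\to0$. Along indices where it holds, $(m+1)\theta\zeta\to0$, so (A·2) and Assumption 2 give $\Lambda(\theta_-)\sim\Lambda(\theta)=nV/2$. Along indices where it fails,
$$2\Lambda(\theta_-)/n\ge(d^{2-6\zeta}-1)/d\to\infty.$$
Thus (A·4) proves both assertions about $N_*$.

Finally let $V\to0$, and put $n'=n-2m$ and $\theta'=(1+3\zeta)d/n'$. By (A·5), $n'\sim n$ and $\theta'=\theta\{1+O(\zeta)\}$, so that $\Lambda(\theta')\sim nV/2$. Apply Lemma 2, then (A·3) with $n'$ in place of $n$, and then Lemma 1. Uniformly in $h\in\mathcal H_m$,
$$N(h)^2\ge\{1-o(1)\}\,n\int h^2w_{\theta'}\ge\{2-o(1)\}\,\|h\|_\infty^2/V.\qquad\square$$

*Proof of Theorem* 1. Combine Propositions 1 and 2. Take $\delta=V^{1/4}$ in case (a) and $\delta=\frac14$ in case (b). □

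*Proof of Theorem* 2. By (3·3), $m<n/2$ for large $n$. For $h\in\mathcal H_m$ and real $\alpha$, put
$$\lambda_j=\alpha+2\pi j/n,\qquad W_\alpha=n^{-1}\sum_{-n/2<j\le n/2}h(\lambda_j)e_{\lambda_j}e_{\lambda_j}^*.$$
This Hermitian matrix has eigenvalues $h(\lambda_j)$, and its $(l,l')$ entry is $\sum_kh_{kn-l+l'}e^{ikn\alpha}$. With $T=T(h)$, it follows that
$$\|W_\alpha-T\|_F^2=\sum_\nu|\nu|h_\nu^2\le m\int h^2.\tag{A·6}$$

*Upper bound.* Let $G$ be arbitrary, and let $\|h\|_\infty=1$ and $N=N(h)$. The matrix $T-MTM=\Pi T+MT\Pi$ has rank at most $2d$, and
$$(n-m)\int h^2\le\|T\|_F^2=N^2+\|\Pi T\|_F^2+\|MT\Pi\|_F^2\le N^2+2d.$$
By (A·6), $\|W_\alpha-T\|_F^2\le N^2+4md/n$. Hence the squared Frobenius distance from $W_\alpha$ to a matrix of rank at most $2d$ does not exceed
$$\Gamma=4N^2+8md/n.$$

By the Eckart–Young theorem, the numbers $h(\lambda_j)^2$, apart from the $2d$ largest, have sum at most $\Gamma$. So at most $2d+d/\log d$ of them exceed $\Gamma(\log d)/d$. Integrate this count over $0\le\alpha<2\pi/n$. It follows that, over one period, $h^2\le\Gamma(\log d)/d$ outside a set of Lebesgue measure at most
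$$y=2\pi(2d+d/\log d)/n\sim4\pi d/n.$$

We now use the sharp Remez inequality of Tikhonov & Yuditskii (2020, Theorem 1.1). If a trigonometric polynomial of degree at most $m$ has modulus at most one outside a subset of $[0,2\pi)$ of measure at most $y<2\pi$, then its modulus is everywhere at most $\mathcal T_{2m}\{\sec(y/4)\}$. This number is at most $\exp\{2m\tan(y/4)\}$. Therefore
$$\Gamma\ge\frac d{\log d}\exp\{-4m\tan(y/4)\}=d^{1-4\pi\tau+o(1)}.$$
Since $md/n=O(\log d)$, for $\tau<1/(4\pi)$ we obtain $N^2\ge d^{1-4\pi\tau+o(1)}$, uniformly in $h$ and $G$. Proposition 1(a) gives the upper bound.

*Lower bound.* Fix $0<\eta<\frac12$, and put
$$k=\lfloor d/2\rfloor,\quad\theta_1=\sin(\pi k/n),\quad\theta_2=\sin(2\pi k/n),\quad r=\lfloor\eta m\rfloor,\quad m'=m-2r.$$
For large $n$ we have $r\theta_1\ge1$. Define $h=h^{(1)}h^{(2)}\in\mathcal H_m$ by
$$h^{(1)}=\frac{\mathcal T_{m'}\{(1+\theta_2^2-2s^2)/(1-\theta_2^2)\}}{\mathcal T_{m'}\{(1+\theta_2^2)/(1-\theta_2^2)\}},\qquad h^{(2)}=\Big(1-\frac{s^2}{\theta_1^2}\Big)\Big\{\frac{\sin(r\lambda/2)}{r\sin(\lambda/2)}\Big\}^4.$$
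The first factor has modulus at most one. It is positive for $s\le\theta_2$ and has modulus at most $2e^{-2m'\theta_2}$ for $s\ge\theta_2$. The second factor satisfies $|h^{(2)}|\le\min\{1,(rs)^{-2}\}$. Thus $h(0)=\|h\|_\infty=1$ and $\int h^2\le C/r$. By (A·6), $\|W_0-T\|_F^2\le C/\eta$.

Write $W_0=W'+W''$, where $W'$ contains the terms with $|j|<2k$. Using $|\sin(\pi j/n)|\ge2|j|/n$, we obtain
$$\|W''\|_F^2\le C(n/r)e^{-4m'\theta_2}\le d^{1-4\pi\tau(1-2\eta)+o(1)}.$$

The matrix $W'$ is real and symmetric. Its eigenvalues $h(2\pi j/n)$ are nonnegative for $|j|<k$ and nonpositive for $k\le|j|<2k$, and each group has at most $d$ members. Hence $W'=U_+U_+^{\rm T}-U_-U_-^{\rm T}$, where $U_\pm$ are real $n\times d$ matrices whose columns are multiples of sine and cosine vectors.

Let $G$ be the column space of $U_++U_-$. This pairing of eigenvectors is of the kind used for the converse of the interlacing theorem (Fan & Pall, 1957). We have $MU_+=-MU_-$, so $MW'M=0$ and
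$$N_*^2\le2\|W''\|_F^2+2\|W_0-T\|_F^2\le d^{1-4\pi\tau(1-2\eta)+o(1)}+C/\eta.$$
Apply Proposition 1(b) with $\delta=\frac14$. In case (a), the lower bound follows because $\eta$ is arbitrary. In case (b), choose $\eta$ with $4\pi\tau(1-2\eta)>1$, so that $N_*=O(1)$. □

*Proof of Theorem* 3. We use three classical inequalities of Bernstein and Markov (DeVore & Lorentz, 1993), with supremum norms taken on $[0,1]$. Every $g\in\mathcal A$ is within $2La^{1-d}/(a-1)$ of a polynomial of degree less than $d$. A polynomial $P$ of degree at most $k$ satisfies $|P|\le a^k\|P\|_\infty$ in the ellipse, and also $\|P'\|_\infty\le2k^2\|P\|_\infty$.

The first inequality gives $\beta=O(na^{-2d})=O(1)$ uniformly over $\mathcal A$. If $V\to0$, then (3·1) and Proposition 2 bound the risk of $\hat S$ by $\{1+o(1)\}V$.

For the lower bounds put
$$d'=\lfloor(\tfrac12\log n-4\log\log n)/\log a\rfloor,\qquad V'=V(n,m,d').$$
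Where (A·5) holds, $(m+1)(d-d')/n\to0$, and so $V'\sim V$ by (A·2). Where it fails, $V'\ge(d^{2d'/d}-1)/d\to\infty$. Use the prior from the proof of Proposition 1(b), with $G=\mathcal P_{d'}$ and $\sigma^2=d'$. By (A·1) and Proposition 2, with $\delta$ chosen as in Theorem 1, the Bayes risk is at least $\{1-o(1)\}V$ if $V\to0$. It is bounded away from zero if $\liminf V>0$.

It remains to show that the random polynomial $g$ belongs to $\mathcal A$ with high probability. The variable $\|\mu\|^2/d'$ is chi-squared with $d'=O(\log n)$ degrees of freedom. Hence $\|\mu\|\le(\log n)^2$ with probability $1-o(1/n)$.

By Markov's inequality for polynomials, $|g|\ge\frac12\|g\|_\infty$ on an interval of length $1/(4d'^2)$. For large $n$ this interval contains at least $n/(8d'^2)$ design points, so $\|g\|_\infty\le6d'n^{-1/2}\|\mu\|$. Since $a^{d'}\le n^{1/2}(\log n)^{-4}$, on the above event $|g|\le6d'(\log n)^{-2}\le L$ throughout the ellipse for large $n$.

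Estimators may be truncated to $[\frac12,1]$, which bounds the loss by one. Thus $R(\mathcal A,m)$ is at least the Bayes risk minus $o(1/n)$. As $V\ge2/n$, both lower bounds follow. □
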